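\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Supremal inequalities with Gaussian tails for convex M-estimators in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a convex M-estimator $\hat m_n$ of a real parameter $m$, Ferger bounded the tail probabilities of $\sup_{k\ge n}|\hat m_k-m|$ by $2e^{-y^2/2}$, where $y$ is $\sqrt n$ times a normalized slope of the criterion function. We extend this inequality to $\R^d$ with an arbitrary norm, and we replace $e^{-y^2/2}$ by the normal tail $1-\Phi(y)$. Nothing is lost in the exponent, and the prefactor depends only on $d$ and on a Lipschitz constant $\Lambda$. Its order $\Lambda^{d-1}$ is shown to be optimal. As applications we obtain sharp rates of $r$-complete and almost sure convergence and explicit bounds for $r$-quick convergence.
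\end{abstract}

\section{Introduction}

Means, quantiles, spatial medians and many regression coefficients minimize the expectation of a convex loss. To treat them together, let $(S,\mathcal S,Q)$ be a probability space and write $Qf:=\int f\,dQ$. Consider a function $h:S\times\R^d\to\R$ which is measurable in its first and convex in its second argument, and suppose that
\[
 M(t):=Q\big[h(\cdot,t)-h(\cdot,0)\big],\qquad t\in\R^d,
\]
exists and is finite. The parameter of interest is a minimizer $m$ of $M$. Let $X_1,X_2,\dots$ be independent with law $Q$, and let $Q_n$ be the empirical measure of $X_1,\dots,X_n$. A \emph{convex M-estimator} $\hat m_n$ is any measurable choice of a minimizer of
\[
 M_n(t):=Q_n\big[h(\cdot,t)-h(\cdot,0)\big].
\]
We assume that $m$ and the $\hat m_n$ exist, but not that they are unique. Throughout, $\|\cdot\|$ is an arbitrary norm on $\R^d$, $\|\cdot\|_*$ is its dual and $|\cdot|$ is the Euclidean norm. The standard normal density is $\phi$ and its tail is $\tail=1-\Phi$.

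For $d=1$, Ferger (2023) \cite[Theorem 1]{Ferger} proved the supremal inequality
\begin{equation}\label{Ferger}
 \Prob\Big(\sup_{k\ge n}|\hat m_k-m|>x\Big)\le 2e^{-y^2/2},\qquad y:=\frac{2\sqrt n\,\eta}{A},
\end{equation}
together with its one-sided versions. Here $D^+$ denotes the right derivative, $\eta=\min\{D^+M(m+x),-D^+M(m-x)\}$, and each of the two variables $D^+h(X_1,m\pm x)$ is assumed to lie in an interval of length $A$. This result has two limitations. Its proof uses that a real estimator can leave an interval in only two directions. Moreover, the bound is larger, by a factor of order $y$, than the normal tail suggested by the central limit theorem.

Several results bear on these points. The general theory of convex M-estimators in $\R^d$ begins with Haberman (1989) \cite{Haberman} and Niemiro (1992) \cite{Niemiro}. The latter gives a bound $K(x)e^{-\alpha(x)n}$ with unspecified constants. Schreuder, Brunel and Dalalyan (2020) \cite{SBD} derive bounds of iterated-logarithm type that are uniform in the sample size; for $d>1$ they require global quadratic growth of $M$. For Lipschitz losses and a single sample size, Feldman (2016) \cite{Feldman} and Carmon, Livni and Yehudayoff (2024) \cite{CLY} determine up to a logarithmic factor how many observations are needed, but not the correct constant in the exponent. That constant can be obtained from the inequalities of Talagrand (1994) \cite{Tal94} for empirical processes, at the price of a prefactor which grows like $y^{d-1}$. For a single sum of bounded variables, the factor $1/y$ that is missing from Hoeffding's inequality \cite{Hoeffding} was restored by Talagrand (1995) \cite{Tal95}, Bentkus (2004) \cite{Bentkus} and Pinelis (2006) \cite{Pinelis}, among others.

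We remove both limitations at once. Our main result is
\[
 \Prob\Big(\sup_{k\ge n}\|\hat m_k-m\|>x\Big)\le 2d\,(34\Lambda)^{d-1}\min\big\{e^{-y^2/2},\;5.7\,\tail(y)\big\}.
\]
The constant $\Lambda$ comes from a Lipschitz condition which holds automatically if $d=1$ and cannot be omitted if $d\ge2$. Thus (\ref{Ferger}) is a special case, and infinitely many directions of escape cost no power of $y$ at all. The new ingredient is a form of chaining in which every link is again a $[0,1]$-valued function and the weights add up to one, so that no constant is lost along the chain.

Section 2 contains this inequality and its proof. In Section 3 we show that the normal tail and the power $\Lambda^{d-1}$ cannot be improved. Quantiles and other examples follow in Section 4, and complete and quick convergence in Section 5. Section 6 gives a variant that is suited to large $d$.

\section{Gaussian tail-bounds}

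Fix $x>0$. Let $U:=\{u\in\R^d:\|u\|=1\}$ and $Dh(z,t;u):=\lim_{s\downarrow0}s^{-1}(h(z,t+su)-h(z,t))$. A function $\psi:S\times U\to\R$, measurable in its first argument, is called a \emph{slope at distance $x$} if
\begin{equation}\label{slope}
 \psi(z,u)\le Dh(z,m+xu;u)\qquad\forall\,z\in S,\ u\in U.
\end{equation}
The standard choice is the \emph{radial derivative}, that is, the right side of (\ref{slope}). Difference quotients are another choice, see Section 4. We assume that there are constants $A>0$ and $\Lambda\ge1$ such that, for all $z,z'\in S$, the function $\psi_{z,z'}:=\psi(z,\cdot)-\psi(z',\cdot)$ satisfies
\begin{align}
 |\psi_{z,z'}(u)|&\le A&&\forall\,u\in U,\label{b}\\
 |\psi_{z,z'}(u)-\psi_{z,z'}(v)|&\le\Lambda A\,\|u-v\|&&\forall\,u,v\in U.\label{l}
\end{align}
A $Q$-null set may of course be removed from $S$ beforehand. Put
\[
 \eta:=\inf_{u\in U}Q\psi(\cdot,u),\qquad N:=2d\,(34\Lambda)^{d-1},\qquad c_0:=5!\,(e/5)^5=5.699\ldots
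\]
and
\[
 B(y):=\min\big\{e^{-y^2/2},\,c_0\tail(y)\big\},\qquad y\ge0.
\]
For the radial derivative one always has $\eta\ge0$, because $m$ minimizes $M$.

\begin{theorem}\label{main}
Let $\psi$ be a slope at distance $x$ that satisfies (\ref{b}) and (\ref{l}), with $\eta\ge0$. Then
\begin{equation}\label{mainineq}
 \Prob\Big(\sup_{k\ge n}\|\hat m_k-m\|>x\Big)\le N\,B\Big(\frac{2\sqrt n\,\eta}{A}\Big)\qquad\forall\,n\in\N.
\end{equation}
\end{theorem}

The proof rests on the following decomposition. An \emph{$\varepsilon$-net} of a class $\mathcal F$ of functions is a subset $T\subseteq\mathcal F$ such that every $f\in\mathcal F$ is within distance $\varepsilon$ of some element of $T$ in the supremum norm $\|\cdot\|_\infty$.

\begin{lemma}\label{decomp}
Let $\mathcal F$ be a non-empty class of measurable functions $S\to[0,1]$, and for $j\ge1$ let $T_j$ be a finite $2^{-j-2}$-net of $\mathcal F$. Then there are families $\mathcal G_j$ of measurable functions $S\to[0,1]$ with $\#\mathcal G_j\le\#T_j$ such that every $f\in\mathcal F$ can be written as
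\[
 f=\sum_{j\ge1}2^{-j}g_j\qquad\text{with }g_j\in\mathcal G_j.
\]
\end{lemma}

\begin{proof}
For $j\ge2$ and $t\in T_j$ choose $\pi_jt\in T_{j-1}$ with $\|t-\pi_jt\|_\infty\le2^{-j-1}$. For $j\ge1$ and $t\in T_j$ define the functions
\begin{align*}
 l_j(t)&:=\min\big\{\max\{t-2^{-j-1},0\},\,1-2^{-j}\big\},\\
 r_j(t)&:=l_j(t)+2^{-j}=\min\big\{\max\{t+2^{-j-1},2^{-j}\},\,1\big\}.
\end{align*}
Then $l_j(t)\le t\le r_j(t)$. If $j\ge2$ and $t'=\pi_jt$, we have $t-2^{-j-1}\ge t'-2^{-j}$ and $t+2^{-j-1}\le t'+2^{-j}$. Hence $l_j(t)\ge l_{j-1}(t')$ and $r_j(t)\le r_{j-1}(t')$, which together say that
\[
 0\le l_j(t)-l_{j-1}(t')\le2^{-j}.
\]
Since also $0\le l_1(t)\le1/2$, the families
\[
 \mathcal G_1:=\{2l_1(t):t\in T_1\},\qquad
 \mathcal G_j:=\big\{2^j\big(l_j(t)-l_{j-1}(\pi_jt)\big):t\in T_j\big\},\quad j\ge2,
\]
consist of $[0,1]$-valued functions.

Now let $f\in\mathcal F$. The sets $T_j(f):=\{t\in T_j:\|t-f\|_\infty\le2^{-j-1}\}$ are finite and non-empty, and $\pi_j$ maps $T_j(f)$ into $T_{j-1}(f)$. By K\"onig's lemma there are $t_j\in T_j(f)$ with $\pi_jt_j=t_{j-1}$ for all $j\ge2$. Let $g_j\in\mathcal G_j$ be the function associated with $t_j$. Then $\sum_{j\le J}2^{-j}g_j=l_J(t_J)$, and this converges uniformly to $f$ as $J\to\infty$.
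\end{proof}

We shall use two known moment comparisons. Let $\xi$ be a centred measurable function of $X_1,\dots,X_n$ which changes by at most $2/\sqrt n$ when one argument is changed, and let $\zeta$ be standard normal. Then
\begin{equation}\label{mom}
 \E e^{\lambda\xi}\le e^{\lambda^2/2}\quad\text{and}\quad
 \E(\xi-a)_+^5\le\E(\zeta-a)_+^5\qquad\forall\,\lambda,a\in\R.
\end{equation}
The first is due to Hoeffding \cite{Hoeffding} and McDiarmid \cite{McD}, the second to Pinelis \cite[Theorems 2.1 and 4.2]{Pinelis}. The following passage from moments to tails is also taken from Pinelis. For $y\in\R$ put $b(y):=5\tail(y)/\phi(y)$. As $\log\tail$ is concave, $b$ is decreasing and $\tail(w)\le\tail(y)e^{-5(w-y)/b(y)}$ for all $w\in\R$. Therefore
\begin{equation}\label{extract}
 \E\big(\zeta-y+b(y)\big)_+^5=\int_0^\infty5s^4\,\tail\big(y-b(y)+s\big)\,ds\le c_0\,\tail(y)\,b(y)^5.
\end{equation}

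The next result says that $\mathcal F$ obeys the union bound as if it had only $N_*$ elements.

\begin{proposition}\label{uniform}
In the situation of Lemma \ref{decomp} suppose that $\#T_j\le N_j$ and $N_*:=\prod_{j\ge1}N_j^{2^{-j}}<\infty$. Then
\[
 \Prob\Big(2\sqrt n\,\sup_{k\ge n}\,\sup_{f\in\mathcal F}(Q-Q_k)f\ge y\Big)\le N_*\,B(y)\qquad\forall\,y\ge0,\ n\in\N.
\]
\end{proposition}

\begin{proof}
Put $W_k:=2\sqrt n\sup_{f\in\mathcal F}(Q-Q_k)f$. The supremum may be restricted to the countable set $\bigcup_jT_j$, so $W_k$ is measurable. Let $\mathcal E_k$ be the $\sigma$-field of events in $\sigma(X_1,X_2,\dots)$ that are invariant under permutations of $X_1,\dots,X_k$. From $\E[Q_kf\mid\mathcal E_{k+1}]=Q_{k+1}f$ we get the classical fact that $(W_k,\mathcal E_k)$ is a reverse submartingale; see, e.g., \cite{MR}. As in \cite{Ferger}, we apply Doob's maximal inequality in reversed time. It gives
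\begin{equation}\label{Doob}
 \Prob\Big(\sup_{k\ge n}W_k\ge y\Big)\le\frac{\E H(W_n)}{H(y)}
\end{equation}
for every convex non-decreasing $H:\R\to[0,\infty)$ with $H(y)>0$. By Lemma \ref{decomp},
\begin{equation}\label{mix}
 W_n\le\sum_{j\ge1}2^{-j}Y_j,\qquad Y_j:=\max_{g\in\mathcal G_j}2\sqrt n\,(Q-Q_n)g.
\end{equation}
Each of the at most $N_j$ variables in this maximum satisfies (\ref{mom}).

By (\ref{mix}) and the convexity of the exponential function,
\[
 N_*^{-1}\,\E e^{yW_n}\le\E\exp\Big\{\sum_j2^{-j}(yY_j-\log N_j)\Big\}\le\sum_j2^{-j}N_j^{-1}\,\E e^{yY_j}\le e^{y^2/2}.
\]
So (\ref{Doob}) with $H(w)=e^{yw}$ yields the bound $N_*e^{-y^2/2}$.

For the Gaussian bound put $\alpha:=N_*\tail(y)$. We may assume that $\alpha<1$. Define $y_j$ by $\tail(y_j)=\alpha/N_j$. Since $\tail^{\,-1}(\alpha)\le y_j\le\sqrt{2\log(N_j/\alpha)}$, the series
\[
 \bar y:=\sum_j2^{-j}y_j\qquad\text{and}\qquad\bar b:=\sum_j2^{-j}b(y_j)>0
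\]
converge absolutely. Concavity gives $\log\tail(\bar y)\ge\sum_j2^{-j}\log(\alpha/N_j)=\log\tail(y)$, so that $\bar y\le y$. By (\ref{mom}) and (\ref{extract}),
\[
 \E\big(Y_j-y_j+b(y_j)\big)_+^5\le N_j\,c_0\,\tail(y_j)\,b(y_j)^5=c_0\,\alpha\,b(y_j)^5.
\]
Now (\ref{mix}), the inequality $\bar y\le y$ and Minkowski's inequality show that
\[
 \big\|(W_n-y+\bar b)_+\big\|_{L^5}\le\sum_j2^{-j}\big\|(Y_j-y_j+b(y_j))_+\big\|_{L^5}\le(c_0\alpha)^{1/5}\,\bar b.
\]
With $H(w)=(w-y+\bar b)_+^5$ the right side of (\ref{Doob}) is therefore at most $c_0\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $u\in U$ define
\begin{equation}\label{fu}
 f_u(z):=A^{-1}\Big(\psi(z,u)-\inf_{z'\in S}\psi(z',u)\Big)=A^{-1}\sup_{z'\in S}\psi_{z,z'}(u).
\end{equation}
The first expression and (\ref{b}) show that $f_u$ is measurable with values in $[0,1]$. The second expression and (\ref{l}) show that $\|f_u-f_v\|_\infty\le\Lambda\|u-v\|$.

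Let $0<\rho\le1$ and take a maximal subset of $U$ with mutual distances greater than $\rho$. Every point of $U$ is within distance $\rho$ of this set. The balls of radius $\rho/2$ around its points are disjoint and lie in the shell $\{1-\rho/2\le\|t\|\le1+\rho/2\}$. By comparison of volumes, the number of points is at most
\[
 (2/\rho+1)^d-(2/\rho-1)^d\le2d\,(1+2/\rho)^{d-1}.
\]
Choose $\rho=2^{-j-2}/\Lambda$ and note that $1+2^{j+3}\Lambda\le\frac{17}2\,2^j\Lambda$. It follows that $\mathcal F:=\{f_u:u\in U\}$ has a $2^{-j-2}$-net with at most $N_j:=2d\,(\frac{17}2\,2^j\Lambda)^{d-1}$ elements. Since $\sum_jj2^{-j}=2$, we obtain $N_*=N$.

Suppose that $\|\hat m_k-m\|>x$, and let $u:=(\hat m_k-m)/\|\hat m_k-m\|$. The convex function $s\mapsto M_k(m+su)$ has a minimizer to the right of $x$, so its right derivative at $x$ is non-positive. By (\ref{slope}) this implies $Q_k\psi(\cdot,u)\le0$, and hence
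\[
 (Q-Q_k)f_u=A^{-1}(Q-Q_k)\psi(\cdot,u)\ge\eta/A.
\]
Proposition \ref{uniform} with $y=2\sqrt n\,\eta/A$ completes the proof.
\end{proof}

Let us compare Theorem \ref{main} with (\ref{Ferger}). For $d=1$ the function $\psi(z,\pm1):=\pm D^+h(z,m\pm x)$ is a slope. Condition (\ref{b}) is then Ferger's boundedness assumption, and it implies (\ref{l}) with $\Lambda=1$. As $N=2$, the first term in $B$ reproduces (\ref{Ferger}). The second term is smaller for $y\ge1.89$, see \cite[Remark 4.4]{Pinelis}, and its ratio to the first is at most $2.28/y$. Ferger's one-sided inequalities improve in the same way: apply Proposition \ref{uniform} to the class $\{f_1\}$ or $\{f_{-1}\}$, for which $N_*=1$.

For $d\ge2$, a union bound over a single net either reduces the exponent or produces a prefactor that grows polynomially in $n$. Talagrand's inequality \cite{Tal94}, applied to the class (\ref{fu}) at one sample size, gives a bound of order $y^{d-1}e^{-y^2/2}$ for fixed $d$ and $\Lambda$. The bound (\ref{mainineq}) is smaller by a factor of order $y^d$, and it covers all $k\ge n$. On the other hand, Talagrand needs only covering numbers in $L^2$, whereas Lemma \ref{decomp} uses the supremum norm. Boundedness is essential as well: for the mean of standard normal vectors, $\Prob(\sqrt n\,|\bar X_n|>y)$ is of order $y^{d-1}\tail(y)$.

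\section{Optimality of the bound}

Our examples are built with the following lemma.

\begin{lemma}\label{model}
Let $S$ be finite, $\tau>0$ and $G:S\to\R^d$ with $QG=0$. Let $\gamma:S\times\R^d\to[0,\infty)$ be Lipschitz in its second argument. Then there is a convex loss $h$ with the following properties.
\begin{itemize}
\item[(1)] The unique minimizer of $M$ is $m=0$, and every $M_n$ has a minimizer.
\item[(2)] The radial derivative at distance $1$ is $\psi(z,u)=\ip{G(z)}u+2\tau|u|^2+\gamma(z,u)$.
\item[(3)] Let $u^*$ be the Euclidean projection of $-Q_nG/(2\tau)$ onto $\{\|t\|\le1\}$. If $u^*\in U$ and $Q_n\psi(\cdot,u^*)<0$, then every minimizer of $M_n$ has norm greater than $1$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $p(t):=(\|t\|-1)_+$ and
\[
 h(z,t):=\ip{G(z)}t+\sup_{w\in\R^d}\big\{\gamma(z,w)\,p(t)+\tau(2\ip wt-|w|^2)\big\}.
\]
This is a supremum of convex functions of $t$. Let $C$ be a Euclidean Lipschitz constant of all $\gamma(z,\cdot)$. Since $2\ip wt-|w|^2=|t|^2-|t-w|^2$,
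\[
 0\le h(z,t)-\ip{G(z)}t-\tau|t|^2-\gamma(z,t)\,p(t)\le C^2p(t)^2/(4\tau).
\]
This gives (2). It also shows that $M(t)\ge\tau|t|^2$ and that $M_n$ is coercive, which gives (1). On the unit ball $M_n(t)=\ip{Q_nG}t+\tau|t|^2$, and this is minimal there at $u^*$. Under the assumptions of (3) we have $M_n(su^*)<M_n(u^*)$ for $s$ slightly larger than $1$. So no point of the unit ball minimizes $M_n$.
\end{proof}

The next theorem shows that the order of the prefactor is correct, even for a single sample size.

\begin{theorem}\label{lower}
Let $d\ge2$ and $q\ge2$ be integers, let $\Lambda>q$, and let $\|\cdot\|$ be the maximum norm. Suppose that, with some rule for choosing the minimizer $\hat m_n$,
\begin{equation}\label{K}
 \Prob\big(\|\hat m_n-m\|>1\big)\le K\,\tail\big(2\sqrt n\,\eta/A\big)
\end{equation}
holds for all $n$, all $A>0$ and all models whose radial derivative at distance $1$ satisfies (\ref{b}) and (\ref{l}). Then $K\ge q^{d-1}$.
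\end{theorem}

\begin{proof}
We provide $q^{d-1}$ exits on one face of the unit cube, and show that each is used with probability asymptotically at least the normal tail.

\emph{The model.} Put $\ell:=q-1$, fix $\ell'\in(\ell,\Lambda-1)$, and let $\rho:=1/\ell-1/\ell'$. The grid
\[
 V:=\{-1,-1+2/\ell,\dots,1\}^{d-1}
\]
has $J:=q^{d-1}$ points, and their sum is zero. For $v\in V$ define
\[
 \chi_v(t):=\min\big\{1,\ \ell'\big(1/\ell-\|t-(1,v)\|\big)_+\big\},\qquad t\in\R^d.
\]
This function is $\ell'$-Lipschitz and equals $1$ within distance $\rho$ of $(1,v)$. The open cubes $\{\chi_v>0\}$ are disjoint and lie in $\{t_1>0\}$.

Let $n$ be large and $\theta:=n^{-3/10}$, so that $n\theta^3\to\infty$ and $n\theta^4\to0$. Take $S:=\{+,-\}\cup V$ with
\[
 Q\{+\}=\tfrac12,\qquad Q\{-\}=\tfrac12(1-J\theta),\qquad Q\{v\}=\tfrac12\theta\quad(v\in V).
\]
Let $\sigma(+):=1$ and $\sigma(z):=-1$ for $z\ne+$. Let $Y(v):=-v/\theta^2$ for $v\in V$ and $Y(\pm):=0$. Then $Q\sigma=0$ and $QY=0$. We apply Lemma \ref{model} with
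\[
 G(z):=\big(\sigma(z),-2\tau Y(z)\big),\qquad
 \gamma(z,t):=2\sum_{v\in V}\chi_v(t)1_{\{z=v\}}+\theta\Big(1-\sum_{v\in V}\chi_v(t)\Big).
\]
Since $Q\gamma(\cdot,t)=\theta$ for all $t$, we have $\eta\ge\theta$.

Below, $O(\tau)$ refers to $\tau\downarrow0$ with $n$ fixed. Up to its sign and a linear term with coefficients $O(\tau)$, each $\psi_{z,z'}(u)$ with $z\ne z'$ is one of
\[
 2u_1,\qquad2\chi_v(u),\qquad2\big(u_1-\chi_v(u)\big),\qquad2\big(\chi_v(u)-\chi_w(u)\big).
\]
These functions are bounded in modulus by $2$ on $U$. They are $2(1+\ell')$-Lipschitz; for the last one this follows from the disjointness of the cubes. As $1+\ell'<\Lambda$, conditions (\ref{b}) and (\ref{l}) hold for small $\tau$ with the given $\Lambda$ and with $A=2+O(\tau)$.

\emph{The exits.} For $v\in V$ the function $\sigma_v(z):=\sigma(z)+2\cdot1_{\{z=v\}}$ takes the values $\pm1$ and has mean $\theta$. Consider the events
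\[
 C_v:=\big\{-n^{2/5}\le nQ_n\sigma_v<0\big\},\qquad E_v:=C_v\cap\big\{\|Q_nY-v\|\le\rho\big\}.
\]
They do not depend on $\tau$, and the $E_v$ are disjoint because $\rho<1/\ell$. On $E_v$ we have $Q_n\sigma\le Q_n\sigma_v\le-1/n$. The projection onto the cube truncates each coordinate to $[-1,1]$. So for $2\tau\le1/n$ the point $u^*$ has first coordinate $1$ and lies within distance $\rho$ of $(1,v)$. Consequently $\chi_v(u^*)=1$ and
\[
 Q_n\psi(\cdot,u^*)=Q_n\sigma_v+O(\tau)<0
\]
for small $\tau$. By Lemma \ref{model}, $\|\hat m_n\|>1$ on $E_v$. Letting $\tau\downarrow0$ in (\ref{K}) we obtain
\begin{equation}\label{sumE}
 \sum_{v\in V}\Prob(E_v)\le K\,\tail(\sqrt n\,\theta).
\end{equation}

\emph{The probabilities.} Let $n\to\infty$. By Stirling's formula and $n\theta^4\to0$, uniformly in $0<k\le n^{2/5}$ with $n-k$ even,
\begin{align*}
 \Prob(nQ_n\sigma_v=-k)&=2^{-n}\binom n{(n-k)/2}(1-\theta^2)^{n/2}\Big(\frac{1-\theta}{1+\theta}\Big)^{k/2}\\
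 &\sim\sqrt{\frac2{\pi n}}\;e^{-n\theta^2/2}\Big(\frac{1-\theta}{1+\theta}\Big)^{k/2}.
\end{align*}
Since $n^{2/5}\theta\to\infty$, the sum of the last factor over these $k$ is asymptotic to $1/(2\theta)$. Thus
\[
 \Prob(C_v)\sim\frac{e^{-n\theta^2/2}}{\sqrt{2\pi n}\,\theta}\sim\tail(\sqrt n\,\theta).
\]
Next, condition on $\sigma_v(X_1),\dots,\sigma_v(X_n)$. The $X_i$ remain independent. The conditional mean of $Y(X_i)$ is $-v/(\theta(1+\theta))$ if $\sigma_v(X_i)=1$. It is $v/(\theta(1-\theta))$ if $\sigma_v(X_i)=-1$, because $\sum_{w\ne v}w=-v$. Hence $Q_nY$ has conditional mean
\[
 \frac{1-\theta^{-1}Q_n\sigma_v}{1-\theta^2}\;v,
\]
which tends to $v$ uniformly on $C_v$. Each coordinate of $Q_nY$ has conditional variance at most $J/(n\theta^3(1-\theta))$, which tends to zero. Chebyshev's inequality now gives $\Prob(E_v)\sim\Prob(C_v)$, and (\ref{sumE}) yields $K\ge J$.
\end{proof}

Let $K(d,\Lambda)$ be the smallest constant such that, for all norms, the bound in Theorem \ref{main} can be replaced by $K(d,\Lambda)\,\tail(2\sqrt n\,\eta/A)$. Taking $q=\lceil\Lambda\rceil-1$, we have shown that
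\[
 (\Lambda-1)^{d-1}\le K(d,\Lambda)\le11.4\,d\,(34\Lambda)^{d-1}\qquad\forall\,d\ge2,\ \Lambda>2.
\]
In the example $\sqrt n\,\theta\to\infty$, so $\tail$ cannot be replaced by a function of smaller order. We do not claim that the numerical constants are optimal, nor that the power $d-1$ is needed for every individual norm.

Without (\ref{l}) there is no decay in $n$ at all. The following example adapts Feldman's \cite{Feldman} construction of directions that the sample fails to penalize. It also uses the idea of Burla and Livni \cite{BL} of encoding the sample in a linear term. A related example is given by Areces, Duchi and Sommers \cite{ADS}.

\begin{proposition}\label{needL}
For every $n$ there is a model in the Euclidean plane whose radial derivative at distance $1$ satisfies (\ref{b}) with $A=2$ and $\eta\ge1/2$, but in which every minimizer of $M_n$ satisfies $|\hat m_n-m|>1$ with probability one.
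\end{proposition}

\begin{proof}
Let $Q$ be uniform on $S=\{1,\dots,2n\}$, and let $\mathcal P$ be the finite set of possible values of $Q_n$. For every $P\in\mathcal P$ the smallest entry of the vector $P-Q$ is $-1/(2n)$. So these vectors are non-zero, and none is a positive multiple of another. For Lebesgue-almost every $G_0:S\to\R^2$ the same is true of the vectors $(P-Q)G_0$. Put $G:=G_0-QG_0$, scaled so that $|G|\le1/2$. Then the unit vectors $u_P:=-PG/|PG|$, $P\in\mathcal P$, are distinct.

Choose Lipschitz functions $\chi_P:\R^2\to[0,1]$ with disjoint supports and $\chi_P(u_P)=1$. Apply Lemma \ref{model} with $2\tau<\min_P|PG|$ and
\[
 \gamma(z,t):=1-\sum_{P\in\mathcal P}\chi_P(t)\,1_{\{P\{z\}>0\}}.
\]
We have $0\le\gamma\le1$ and $Q\gamma(\cdot,t)\ge1/2$, so (\ref{b}) holds with $A=2$, and $\eta\ge1/2$. If $Q_n=P$, then $u^*=u_P$ and $Q_n\psi(\cdot,u^*)=-|PG|+2\tau<0$.
\end{proof}

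\section{Quantile estimators and further examples}

Let $F$ be a distribution function on $\R$, let $F_k$ be its empirical version, and let $m$ be an $\alpha$-quantile of $F$, where $0<\alpha<1$. For the quantile loss, $D^+h(z,t)=1_{\{z\le t\}}-\alpha$. Thus $A=1$ and $\eta=\min\{F(m+x)-\alpha,\alpha-F(m-x)\}$. If $\eta>0$, Theorem \ref{main} gives
\[
 \Prob\Big(\sup_{k\ge n}|F_k^{-1}(\alpha)-m|>x\Big)\le\min\Big\{2,\frac{2.28}{\sqrt n\,\eta}\Big\}\,e^{-2n\eta^2}.
\]
The bound $2e^{-2n\eta^2}$ is due to Serfling \cite[Theorem 2.3.2]{Serfling} for a single sample size, and to Ferger \cite{Ferger} for the supremum.

Multivariate quantile losses are not differentiable, and their radial derivatives need not satisfy (\ref{l}). Difference quotients do, and they lead to a bound that requires no smoothness.

\begin{corollary}\label{Lip}
Suppose that $h(z,\cdot)-h(z',\cdot)$ is $A$-Lipschitz on $\{\|t-m\|\le x\}$ for all $z,z'\in S$. Then for every $x'\in[0,x)$ inequality (\ref{mainineq}) holds with
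\[
 \Lambda=\frac{x+x'}{x-x'}\qquad\text{and}\qquad\eta=\min_{u\in U}\frac{M(m+xu)-M(m+x'u)}{x-x'}.
\]
\end{corollary}

\begin{proof}
By convexity, $\psi(z,u):=(h(z,m+xu)-h(z,m+x'u))/(x-x')$ is a slope and $\eta\ge0$. The Lipschitz assumption, applied to the points $m+xu$ and $m+x'u$, gives (\ref{b}). Applied to the pairs $m+xu,\,m+xv$ and $m+x'u,\,m+x'v$, it gives (\ref{l}).
\end{proof}

\begin{example}[\textbf{Spatial quantiles}]
Let $S=\R^d$ and $h(z,t)=|t-z|-\ip at$ with $|a|<1$; the case $a=0$ is the spatial median. Corollary \ref{Lip} applies with $A=2$ to every distribution $Q$. For $x'=0$ it reads
\[
 \Prob\Big(\sup_{k\ge n}|\hat m_k-m|>x\Big)\le11.4\,d\,34^{d-1}\;\tail\Big(\frac{\sqrt n}x\min_{|t-m|=x}\big(M(t)-M(m)\big)\Big).
\]
More generally, the corollary covers every $L$-Lipschitz loss with $A=2L$. Quantile regression and the hinge loss with bounded covariates are of this kind.
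\end{example}

\begin{example}[\textbf{Smooth losses}]\label{smooth}
Let $h(z,\cdot)$ be differentiable. Suppose that on $\{\|t-m\|=x\}$ all the maps $\nabla h(z,\cdot)-\nabla h(z',\cdot)$ are bounded by $A$ and $C$-Lipschitz, with values measured in $\|\cdot\|_*$. Then the radial derivative satisfies (\ref{b}) and (\ref{l}) with $\Lambda=1+Cx/A$.

In particular, let $h(z,t)=|t-z|^2/2$, where $S\subset\R^d$ has Euclidean diameter $A$. Then $\hat m_n=\bar X_n$, $C=0$ and $\eta=x$, so
\[
 \Prob\Big(\sup_{k\ge n}|\bar X_k-\E X_1|>x\Big)\le2d\,34^{d-1}B\big(2\sqrt n\,x/A\big).
\]
\end{example}

\section{Conclusions for complete and quick convergence}

Put $\Delta_n:=\sup_{k\ge n}\|\hat m_k-m\|$. For $d=1$ and slopes that grow at least linearly, Ferger \cite[Corollaries 1 and 2]{Ferger} shows that $\Delta_n=o(n^{-\kappa})$ $r$-completely for every $\kappa<1/2$, and that $\Delta_n=O(\sqrt{\log n/n})$ almost surely. Theorem \ref{main} gives the best possible rates, in every dimension.

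\begin{corollary}\label{rates}
Suppose that for each $x\in(0,x_0]$ there is a slope at distance $x$ satisfying (\ref{b}), (\ref{l}) and $\eta\ge cx$, where $x_0>0$, and $A$, $\Lambda$ and $c>0$ do not depend on $x$. Then for all $r>0$ and $\beta>1$,
\begin{equation}\label{complete}
 \sum_{n\ge3}n^{r-1}\,\Prob\bigg(\Delta_n>\frac A{2c}\sqrt{\frac{2r\log n+\beta\log\log n}n}\bigg)<\infty.
\end{equation}
Moreover,
\begin{equation}\label{LIL}
 \limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\;\Delta_n\le\frac A{2c}\qquad\text{a.s.}
\end{equation}
\end{corollary}

\begin{proof}
For large $n$, Theorem \ref{main} bounds the $n$-th term of (\ref{complete}) by
\[
 c_0N\,n^{r-1}\,\tail\big(\sqrt{2r\log n+\beta\log\log n}\big)=O\big(n^{-1}(\log n)^{-(\beta+1)/2}\big),
\]
which is summable. For (\ref{LIL}) let $a>1$, $n_i:=\lceil a^i\rceil$ and $x_n:=\frac A{2c}\sqrt{2a\,n^{-1}\log\log n}$. For large $i$ we have $\Prob(\Delta_{n_i}>x_{n_i})\le N(\log n_i)^{-a}$. By the Borel--Cantelli lemma, almost surely $\Delta_{n_i}\le x_{n_i}$ for all large $i$. Since $\Delta_n$ is non-increasing and $n_{i+1}/n_i\to a$, the upper limit in (\ref{LIL}) is at most $aA/(2c)$. Now let $a\downarrow1$.
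\end{proof}

\begin{remark}
Both statements are sharp. In Example \ref{smooth} let $X_1=\pm e_1$ with equal probabilities, where $e_1$ is a unit vector. Then $A=2$ and $c=1$, and equality holds in (\ref{LIL}) by the law of the iterated logarithm. By Cram\'er's theorem on moderate deviations, $\Prob(\sqrt n\,|\bar X_n|>y)\sim2\tail(y)$ for $0\le y=o(n^{1/6})$. So the series (\ref{complete}) diverges for $\beta=1$. The exponential term in $B$ alone would give (\ref{complete}) only for $\beta>2$.
\end{remark}

Let $L_x:=\sup\{k:\|\hat m_k-m\|>x\}$, with $\sup\emptyset:=0$. By definition, $\hat m_n$ converges $r$-quickly to $m$ if $\E L_x^r<\infty$ for all $x>0$.

\begin{corollary}
If $\eta>0$ in Theorem \ref{main}, then
\[
 \big(\E L_x^r\big)^{1/r}\le\frac{A^2}{2\eta^2}\Big(\log N+\Gamma(r+1)^{1/r}\Big)\qquad\forall\,r\ge1.
\]
\end{corollary}

\begin{proof}
For $s>0$ we have $\Prob(L_x\ge s)=\Prob(\Delta_{\lceil s\rceil}>x)\le Ne^{-2s\eta^2/A^2}$. Hence $2\eta^2L_x/A^2$ is stochastically dominated by $\log N$ plus a standard exponential variable. The claim follows from Minkowski's inequality.
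\end{proof}

\section{Bounds without a prefactor}

The bound (\ref{mainineq}) becomes informative when $n$ is of order $(A/\eta)^2\log N$. Carmon, Livni and Yehudayoff \cite{CLY} showed that in high dimension much smaller samples suffice. Their idea is to split the loss into a linear part and a non-negative remainder. Combined with Lemma \ref{decomp}, it lets us exchange the prefactor $N$ for a shift of $\eta$, while keeping the supremum over $k$ and the Gaussian tail.

We assume that there is a measurable $G:S\to\R^d$ with
\begin{equation}\label{G}
 QG=0,\qquad\|G(z)-G(z')\|_*\le A,\qquad\ip{G(z)}u\le\psi(z,u)\qquad\forall\,z,z'\in S,\ u\in U.
\end{equation}
This holds for $L$-Lipschitz losses, with $A=2L$ and $\psi$ as in Corollary \ref{Lip}. Indeed, the subgradient $0$ of $M$ at $m$ is the integral of a measurable selection $G(z)$ of subgradients of $h(z,\cdot)$ at $m$; see Bertsekas \cite{Bertsekas}.

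\begin{theorem}\label{shift}
In the situation of Theorem \ref{main} assume (\ref{G}), and suppose that
\[
 \eta_n:=\eta-\E\|Q_nG\|_*-2\sqrt{\frac{A\eta\log N}n}>0.
\]
Then $\Prob\big(\sup_{k\ge n}\|\hat m_k-m\|>x\big)\le B\big(2\sqrt n\,\eta_n/A\big)$.
\end{theorem}

\begin{proof}
Put $\varepsilon:=\sqrt{A\log N/(n\eta)}$. As $\eta_n>0$, we have $0<\varepsilon<1/2$. The function $\gamma(z,u):=\psi(z,u)-\ip{G(z)}u$ is non-negative and satisfies (\ref{b}) and (\ref{l}) with the constants $2A$ and $\Lambda$. Define $f_u$ by (\ref{fu}) with $\gamma$ and $2A$ in place of $\psi$ and $A$. As in the proof of Theorem \ref{main}, Lemma \ref{decomp} applies to this class with $\sum_j2^{-j}\log\#\mathcal G_j\le\log N$.

For a measurable $g:S\to[0,1]$ we have $e^{-2\varepsilon g}\le1-2\varepsilon(1-\varepsilon)g$, and therefore
\[
 \E\exp\big\{2\varepsilon n\,((1-\varepsilon)Q-Q_n)g\big\}\le1.
\]
By Jensen's inequality, $\E\max_{g\in\mathcal G_j}((1-\varepsilon)Q-Q_n)g\le(\log\#\mathcal G_j)/(2\varepsilon n)$. Lemma \ref{decomp} then gives
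\[
 \E\sup_{u\in U}((1-\varepsilon)Q-Q_n)f_u\le\frac{\log N}{2\varepsilon n}.
\]
Now let $R_k:=\sup_{u\in U}((1-\varepsilon)Q-Q_k)\psi(\cdot,u)$. The class $\{\psi(\cdot,u):u\in U\}$ is separable in the supremum norm, so $(R_k)$ is a bounded reverse submartingale, as in Proposition \ref{uniform}. Since $2A\,Qf_u\le Q\gamma(\cdot,u)$ and $QG=0$,
\[
 ((1-\varepsilon)Q-Q_n)\psi(\cdot,u)\le\|Q_nG\|_*+2A\,((1-\varepsilon)Q-Q_n)f_u.
\]
It follows that $\E R_n\le\E\|Q_nG\|_*+\varepsilon\eta$.

If $\|\hat m_k-m\|>x$, then $Q_k\psi(\cdot,u)\le0$ for some $u\in U$, and so $R_k\ge(1-\varepsilon)\eta\ge\E R_n+\eta_n$. Put $W_k:=2\sqrt n\,(R_k-\E R_n)/A$ and $y:=2\sqrt n\,\eta_n/A$. By (\ref{b}), changing one observation changes $W_n$ by at most $2/\sqrt n$, so $W_n$ satisfies (\ref{mom}). Apply (\ref{Doob}) with $H(w)=e^{yw}$ and with $H(w)=(w-y+b(y))_+^5$. In view of (\ref{extract}), this gives $\Prob(\sup_{k\ge n}W_k\ge y)\le B(y)$.
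\end{proof}

For the Euclidean norm, $2Q|G|^2=\E|G(X_1)-G(X_2)|^2\le A^2$, whence $\E|Q_nG|\le A/\sqrt{2n}$. In this case Theorem \ref{shift} implies
\[
 \Prob\Big(\sup_{k\ge n}|\hat m_k-m|>x\Big)\le c_0\,\tail\bigg(\frac{2\sqrt n\,\eta}A-\sqrt2-4\sqrt{\frac{\eta\log N}A}\bigg)\qquad\forall\,n\in\N,
\]
the inequality being trivial when the argument of $\tail$ is not positive.

\end{document}
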